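# A TEST ALONG RAYS FOR LAGRANGIAN SADDLE-POINTS IN LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Hurwicz [10] extended the Kuhn–Tucker theorem to the problem of maximizing $f(x)$ subject to $x\in X$, $g(x)\geqq0$, where $f$ and $g$ take values in ordered linear topological spaces. For concave problems he assumes cones with interior points and a Slater point. For differentiable problems he assumes that $g$ is regular and that a certain dual cone is weak\* closed. None of these assumptions is necessary, and the first excludes the natural cones of $\ell_p$, $1\le p<\infty$.

We replace them, in the cases listed below, by a necessary and sufficient condition that examines one ray of perturbations at a time. For a concave problem with real objective, put $m(v)=\sup\{f(x):x\in X,\ g(x)\geqq-v\}$. The condition at a maximal point is

$$\sup_{t>0}\frac{m(tv)-m(0)}{t}<\infty\quad\text{for each }v.\tag{R}$$

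No uniformity in $v$ is required. We prove the following.

(a) Condition (R) is equivalent to the existence of a continuous multiplier if the constraint cone has interior points. The same holds if the cone is closed and spans a subspace of finite codimension in a Fréchet space. No topology on $X$ is needed.

(b) For a closed concave problem in Fréchet spaces, with any constraint cone, (R) is equivalent to the existence of a linear multiplier. The multiplier can be taken continuous if the attainable right-hand sides span a closed subspace.

(c) Among complete metrizable spaces with a closed normal cone, the second class in (a) is exactly the class in which (R) always yields a continuous multiplier.

(d) In Banach spaces, a local form of the test is necessary and sufficient for the Kuhn–Tucker conditions of nonconcave problems. Here we assume either generating cones and Fréchet differentiability, or strict differentiability and a spanning condition on the differential.

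(e) The test extends to vector objectives. In Banach spaces it yields a strictly positive objective multiplier if the objective space has Corson's property (C) and its closed cone admits a strictly positive functional.

I.2 gives the economic reading and I.3 the relation to earlier work. II fixes notation, III contains the separation lemma, IV treats strict positivity, and V contains the saddle-point theorems.

**I.2.** The left side of (R) is the marginal value of the resource bundle $v$. If prices support an allocation, no bundle has a marginal value above its price. The question is whether finite marginal values, bundle by bundle, already guarantee prices. They do when there are finitely many commodities, but not in general. By (a), they do in every Banach lattice.

**I.3.** The results being extended are Theorems V.3.1 and V.3.3.2–V.3.3.5 of [10]. Later work bears on them as follows.

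1. *Constraint qualifications.* For closed problems, Slater's condition has been weakened to the requirement that the **cone** generated by $g(X)-P_z$ be a closed subspace [2], [12], where $P_z$ is the constraint cone. For smooth problems, Robinson [20] and Zowe and Kurcyusz [25] require the corresponding linearized cone to be the whole space. We place these requirements only on the **linear span**, and then determine exactly when a multiplier exists.

2. *Necessary and sufficient conditions.* Those of Gale [7], Rockafellar [22], and Flores-Bazán and Mastroeni [6] involve a bound uniform over a neighborhood, or a topological closure. Calmness [3], [4], a sufficient condition for nonconcave problems, is likewise uniform. Recent treatments of closedness in the linear case are [14] and [19]. The closest predecessor of (R) is Rockafellar's finite-dimensional test [21, Corollary 29.1.2]. Our contribution is to show when uniformity is automatic in infinite dimensions, without interior points.

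3. *Vector objectives.* Adán and Novo [1] define proper maximality through closure along lines, and obtain multipliers under algebraic interiority assumptions. Strictly positive separation is known for weakly Lindelöf spaces and for the natural cone of $L_\infty$ [13], [23]. Property (C) is strictly weaker than the weak Lindelöf property [5], [18], although $L_\infty$ lacks it.

4. *Borrowed ideas.* Combining countably many errors into one direction by a series is the device behind the automatic continuity of positive functionals [15], [17], and behind the theory of convex series [11], [16]. For linear problems with a generating cone, (a) follows quickly from this device and the Bauer–Namioka extension theorem [17]. Theorem IV.1 uses the Halmos–Savage exhaustion argument, as in [13], [23]. The iteration in V.3 is of the Lyusternik–Graves type [8].

5. *Limits.* Hurwicz's Theorem V.3.1 is recovered in full. His differentiable theorems also allow non-generating cones for which our spanning condition fails, and our test does not cover these. We prove the necessity of property (C) only for spaces in which its failure is witnessed by a subspace with a Markushevich basis.

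## II. Notation, Terminology, and Quoted Theorems

**II.1.** All spaces are real. A *Fréchet space* is complete, metrizable and locally convex. Cones are convex and contain $0$. A cone $P$ defines $w\geqq w'$ by $w-w'\in P$. It is *generating* if $P-P$ is the whole space. It is *normal* if $0$ has a base of neighborhoods $V$ such that $a,b\in V$ and $a\leqq w\leqq b$ imply $w\in V$.

A starred letter denotes a continuous linear functional. We write $w^*\geqq0$ if $w^*$ is non-negative on $P$. We write $w^*>0$, and call $w^*$ *strictly positive*, if it is moreover positive on $P\setminus(-P)$.

**II.2.** Let $X$ be a convex subset of a linear system $\mathscr X$, and let $Y,Z$ be linear topological spaces with cones $P_y,P_z$. Let $f:X\to Y$ and $g:X\to Z$. Throughout, $x_0$ is *feasible*: $x_0\in X$ and $g(x_0)\geqq0$. It is *maximal* if every feasible $x$ with $f(x)\geqq f(x_0)$ has $f(x_0)\geqq f(x)$. Put

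$$W=Y\times Z,\qquad P=P_y\times P_z,\qquad h(x)=(f(x)-f(x_0),\,g(x)),$$
$$A=h(X)-P,\qquad K=\bigcup_{\lambda>0}\lambda A .$$

Since $h(x_0)\in P$, we have $-P\subseteq A$. The problem is *concave* if $f$ and $g$ are, and then $A$ and $K$ are convex. It is *closed* if $\mathscr X$ is topologized and $\{(x,w):x\in X,\ w\leqq h(x)\}$ is closed. This holds, for example, if $X$ and the cones are closed and $f,g$ are continuous.

A *multiplier* is a functional $w^*=(y^*,z^*)$ that is non-positive on $A$. Equivalently, $y^*\geqq0$, $z^*\geqq0$, and $\Phi(x,\zeta^*)=y^*[f(x)]+\zeta^*[g(x)]$ satisfies

$$\Phi(x,z^*)\le\Phi(x_0,z^*)\le\Phi(x_0,\zeta^*)\qquad(x\in X,\ \zeta^*\geqq0).$$

Indeed, either formulation forces $z^*[g(x_0)]=0$, and each then says that $w^*\geqq0$ and $w^*[h(x)]\le0$ on $X$.

**II.3.** *Definition.* A vector $p\in Y$ is *free* at $x_0$ if there are fixed $u\in Y$, $v\in Z$ such that, for arbitrarily small $\varepsilon>0$, the system

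$$f(x)\geqq f(x_0)+t(p-\varepsilon u),\qquad g(x)\geqq-t\varepsilon v,\qquad x\in X,\quad t>0\tag{1}$$

has a solution.

Thus the gain $p$ can be had in exchange for an arbitrarily small multiple of one fixed bundle $(u,v)$. The definition uses no topology on $\mathscr X$, $Y$ or $Z$.

When $\mathscr X$ is normed, $p$ is *locally free* if there are $u,v$ such that, for arbitrarily small $\varepsilon>0$, (1) has a sequence of solutions $(x_j,t_j)$ with $t_j\to0$ and $\|x_j-x_0\|=O(t_j)$. The implied constant may depend on $\varepsilon$.

**II.4.** Besides the Hahn–Banach theorems, we use three known facts.

(F1) (Ursescu [24].) Let $R$ be a continuous linear map between Fréchet spaces, and $G$ a closed convex set containing $0$. If $R(G)$ is absorbing, then $R(G\cap N)$ is a neighborhood of $0$ for every neighborhood $N$ of $0$.

(F2) (Cf. Klee [15].) The same conclusion holds for complete metrizable linear spaces that need not be locally convex, provided $G$ is a closed cone mapped onto the whole range space. This is the open mapping theorem for cones, with the usual proof by Baire's theorem and successive approximation.

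(F3) (See [9, Chapter 5].) A Banach space has *property* (C) if every family of closed convex sets with empty intersection has a countable subfamily with empty intersection. A *Markushevich basis* is a biorthogonal system $(e_\gamma,e_\gamma^*)$ whose vectors have dense span and whose functionals separate points. If a Banach space has such a basis, and each continuous functional vanishes on all but countably many $e_\gamma$, then the space is weakly Lindelöf and so has property (C).

## III. Separation of Inaccessible Points

**III.1.** A point $w$ is *accessible* from a convex set $D$ if, for some $a\in D$, we have $(1-\theta)w+\theta a\in D$ for $0<\theta\le1$.

LEMMA III.1. A. *Let $G$ be a closed convex subset of a Fréchet space $U$, with $0\in G$. Let $R$ be a linear map of $U$ into a linear system $W$, and let $D$ be convex with*
$$R(G)\subseteq D\subseteq L:=\operatorname{span}R(G).$$

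B. *If $w\in W$ is not accessible from $D$, there is a linear functional $\omega$ on $W$ with $\sup_D\omega<\omega(w)$.*

C. *If $W$ is a Fréchet space, $R$ is continuous, and $L$ is closed or of finite codimension, then $\omega$ can be taken continuous.*

PROOF. Let $(U_n)_{n\ge1}$ be a decreasing base of convex symmetric neighborhoods of $0$ in $U$. The sets
$$V_n=R(G\cap U_n)-R(G\cap U_n)$$
are convex, symmetric, and absorbing in $L$. If $w\notin L$, take $\omega$ vanishing on $L$ with $\omega(w)=1$.

Let $w\in L$. We claim that $w+4^{-n}V_n$ misses $D$ for some $n$. Otherwise there are $a_n,b_n\in G\cap U_n$ with
$$w_n:=w+4^{-n}R(a_n-b_n)\in D .$$
The sequence $(a_n)$ is bounded, so $a=\sum_n2^{-n}a_n$ converges and lies in $G$. The point $c_n=a-2^{-n}(a_n-b_n)$ also lies in $G$, being the sum of the same series with $a_n$ replaced by $b_n$. Now
$$\frac{w+2^{-n}Ra}{1+2^{-n}}=\frac{w_n+2^{-n}Rc_n}{1+2^{-n}}\in D\qquad(n\ge1).$$
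Since $Ra\in D$ and $D$ is convex, $w$ is accessible. This contradiction proves the claim.

For such an $n$, the algebraic separation theorem gives a nonzero linear $\omega$ on $L$ with
$$\sup_D\omega\le\omega(w)-4^{-n}\sup_{V_n}\omega<\omega(w).$$
Any linear extension to $W$ proves B. Note that $\omega$ is bounded on $V_n$.

For C, suppose first that $L$ has a finite-dimensional complement, with unit ball $B$. Apply (F1) to $(a,b,e)\mapsto Ra-Rb+e$ on $G\times G\times B$. It shows that $V_1+B$ is a neighborhood of $0$ in $W$. Hence every linear functional vanishing on $L$ is continuous, and $L$ is closed.

So $L$ is closed in both cases. If $w\notin L$, the functional vanishing on $L$ can be chosen continuous. If $w\in L$, then $V_n$ is a neighborhood of $0$ in $L$ by (F1). Thus $\omega$ is continuous on $L$ and extends continuously to $W$. ∎

**III.2.** We consider three alternative hypotheses on a concave problem.

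(H1) $P_y$ and $P_z$ have interior points.

(H2) $Y,Z$ are Fréchet spaces, and $P_y,P_z$ are closed and span subspaces of finite codimension.

(H3) $\mathscr X,Y,Z$ are Fréchet spaces, the problem is closed, and $\operatorname{span}A$ is closed.

Hypothesis (H1) is Hurwicz's. Hypothesis (H2) holds for all Banach and Fréchet lattices, and (H3) admits infinitely many equality constraints.

LEMMA III.2. *Let the problem be concave, assume one of* (H1)–(H3), *and let $D$ be $A$ or $K$. If $w$ is not accessible from $D$, then $\sup_Dw^*<w^*(w)$ for some $w^*\in W^*$.*

PROOF. Under (H1), $D$ has an interior point $a$. Some point $w'=(1-\theta)w+\theta a$ with $0<\theta<1$ lies outside $D$. Separation gives $w^*$ with $\sup_Dw^*\le w^*(w')$ and $w^*(a)<w^*(w')$. The latter implies $w^*(w')<w^*(w)$.

Under (H2), choose $a_1,\dots,a_k\in A$ spanning $\operatorname{span}A$ modulo $P-P$. Apply Lemma III.1 with
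$$G=(-P)\times\Big\{s\in\mathbb R^k_+:\sum s_i\le1\Big\},\qquad R(q,s)=q+\sum s_ia_i .$$
Here $R(G)\subseteq A$, because $A$ is convex, $0\in A$, and $A-P=A$.

Under (H3), apply Lemma III.1 with $G=\{(x-x_0,w'):x\in X,\ w'\leqq h(x)\}$ and with $R$ the projection on $W$. Then $R(G)=A$. ∎

## IV. Strictly Positive Functionals

**IV.1.** THEOREM IV.1. A. *Let $Y,Z$ be Banach spaces. Suppose $Y$ has property* (C), *and $P_y$ is closed and admits a strictly positive functional. Let $M\subseteq Y^*\times Z^*$ be a norm-closed cone whose members satisfy $y^*\geqq0$. Suppose that for each $p\in P_y\setminus(-P_y)$ some member has $y^*(p)>0$.*

B. *Then some member of $M$ has $y^*>0$.*

PROOF. Fix $\psi^*>0$ and put $B=\{p\in P_y:\psi^*(p)=1\}$. The closed convex sets $B\cap\ker y^*$, for $(y^*,z^*)\in M$, have empty intersection. Hence so do countably many of them, corresponding to members $w_n^*$. The sum
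$$\sum_n2^{-n}\frac{w_n^*}{1+\|w_n^*\|}$$
belongs to $M$, and its first component is positive on $B$. Every $p\in P_y\setminus(-P_y)$ is a positive multiple of a point of $B$. ∎

Take $Z=\{0\}$, and let $M$ consist of the functionals non-positive on the cone $\bar K_0$ that defines proper maximality in [10, V.2]. The theorem then gives Hurwicz's scalarization theorem V.2.2, and with it his Theorems V.3.3.4 and V.3.3.5, for every $(Y,P_y)$ as above. An example is the space of càdlàg functions on $[0,1]$ with the supremum norm, which has property (C) but is not weakly Lindelöf [5], [18].

**IV.2.** Among spaces with a Markushevich basis, property (C) cannot be weakened.

THEOREM IV.2. *Suppose a Banach space $Y$ has a closed subspace $Y_0$ with a Markushevich basis and without property* (C). *Then there is a closed cone $P_y$, with interior points and a strictly positive functional, and there is a concave problem with a Slater point, such that:*

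- *no nonzero $p\in P_y$ is free;*
- *no multiplier has $y^*>0$.*

PROOF. Let $(e_\gamma,e_\gamma^*)$ be the basis, with each $e_\gamma^*$ scaled to norm one and extended to $Y$ with the same norm. By (F3), some $\psi^*\in Y^*$ is nonzero on uncountably many $e_\gamma$. After changes of sign, there are $c>0$ and an uncountable set $\Gamma$ with $\psi^*(e_\gamma)>c\|e_\gamma\|$ for $\gamma\in\Gamma$. Fix $\beta\in\Gamma$.

Let $\mathscr F$ consist of all $e_\gamma^*$ with $\gamma\ne\beta$, together with the unit ball of $Y_0^\perp$. Put
$$Q=\{y:(\varphi+e_\beta^*)(y)\ge0\text{ for all }\varphi\in\mathscr F\},\qquad P_y=\{y\in Q:\psi^*(y)\ge c\|y\|\}.$$
Both cones are closed, $e_\beta$ is interior to both, and $\psi^*$ is strictly positive on $P_y$. Since $0\in\mathscr F$ and $\mathscr F\cup\{e_\beta^*\}$ separates points, $Q\cap(-Q)=\{0\}$.

Take $X=-Q$, $f(x)=x$, $Z=\mathbb R$ with its usual order, $g\equiv1$, and $x_0=0$. A free vector lies in the closed cone $-Q$. So no nonzero $p\in P_y$ is free.

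A multiplier has $y^*$ non-negative on $Q$. The cone $Q$ contains each $e_\gamma$. It also contains $e_\beta-\sum_{\gamma\in I}e_\gamma$ for every finite $I\not\ni\beta$. Thus the numbers $y^*(e_\gamma)$ are non-negative and have bounded finite sums. One of those with $\gamma\in\Gamma$ is therefore zero, although $e_\gamma\in P_y\setminus(-P_y)$. ∎

## V. The Lagrangian Saddle-Point Theorem

### V.1. Saddle-points without differentiability

**V.1.1.** THEOREM V.1. A. *Let the problem be concave, let $x_0$ be feasible, and let $p\in Y$.*

B. *Under any one of* (H1)–(H3), *there is a multiplier with $y^*(p)>0$ if and only if $p$ is not free at $x_0$.*

C. *If $\mathscr X,Y,Z$ are Fréchet spaces and the problem is closed, the same equivalence holds with no assumption on $\operatorname{span}A$, provided multipliers are allowed to be discontinuous.*

PROOF. Let $(y^*,z^*)$ be a multiplier, continuous or not. Then (1) gives
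$$y^*(p)\le\varepsilon\,[y^*(u)+z^*(v)].$$
So $y^*(p)\le0$ whenever $p$ is free.

Conversely, let $p$ not be free, and put $w=(p,0)$. If $w$ were accessible from $K$, there would be $a\in W$ with $w+\varepsilon a\in K$ for all $\varepsilon>0$. This says that (1) is solvable for all $\varepsilon$, with $(u,v)=-a$. Hence $w$ is not accessible.

Lemma III.2 now gives $w^*$ with $\sup_Kw^*<w^*(w)$. Since $K$ is a cone, the supremum is $0$. Thus $w^*$ is a multiplier with $y^*(p)>0$.

For C, use part B of Lemma III.1, with the $G$ and $R$ chosen under (H3). ∎

**V.1.2.** Let $Y=\mathbb R$ with its usual order, and take $y^*=1$ in $\Phi$. Then $\operatorname{span}A=\mathbb R\times\operatorname{span}(g(X)-P_z)$.

COROLLARY V.1. *Let the problem be concave with real objective, and assume one of* (H1)–(H3).

A. *A maximal $x_0$ has a multiplier with $y^*=1$ if and only if* (R) *holds. Under the hypotheses of Theorem* V.1.C *instead, the same is true with $z^*$ possibly discontinuous.*

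B. *Whether or not the maximum is attained,*
$$\inf_{z^*\geqq0}\ \sup_{x\in X}\Phi(x,z^*)=\sup_{v\in Z}\ \limsup_{t\downarrow0}m(tv).$$

PROOF. A. It suffices to show that $p=1$ is free exactly when (R) fails. A solution of (1) gives
$$\frac{m(t\varepsilon v)-m(0)}{t\varepsilon}\ge\frac1\varepsilon-u,$$
so freeness contradicts (R). Conversely, suppose (R) fails at $v$. For each $\varepsilon$ there are $s>0$ and $x\in X$ with $g(x)\geqq-sv$ and $f(x)\ge f(x_0)+s/\varepsilon$. This is (1) with $u=0$ and $t=s/\varepsilon$.

B. The inequality $\ge$ follows from $m(tv)\le\sup_X\Phi(\cdot,z^*)+tz^*(v)$.

Let $\tau$ be a real number less than the left side, and put $w=(\tau-f(x_0),0)$. Suppose $w^*=(\lambda,z^*)$ satisfied $\sup_Aw^*<w^*(w)$. Then $w^*\geqq0$, and $\lambda>0$ because $0\in A$. This would give $\sup_X\Phi(\cdot,z^*/\lambda)<\tau$, which is false.

By Lemma III.2, $w$ is therefore accessible from $A$, along a segment from some point $(\alpha,-v)$. Hence $\limsup_{t\downarrow0}m(tv)\ge\tau$. ∎

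**V.1.3.** *Hurwicz's Theorem V.3.1 is a special case.* Assume (H1), $P_y\ne Y$, $x_0$ maximal, and $g(x_*)\in\operatorname{int}P_z$. Take $p\in\operatorname{int}P_y$. For small $\delta>0$, the point $(p,0)+\delta h(x_*)$ is interior to $P$.

If $p$ were free, $K$ would contain $(p,0)-\varepsilon(u,v)+\delta h(x_*)$ for arbitrarily small $\varepsilon$, and so would meet $\operatorname{int}P$. Some feasible $x$ would then have $f(x)-f(x_0)\in\operatorname{int}P_y$, contrary to maximality. So there is a multiplier with $y^*\ne0$.

*The qualification of* [2], [12] *is also a special case.* Let the problem be closed and concave in Fréchet spaces, with $Y=\mathbb R$ and $x_0$ maximal. Suppose $g(X)-P_z$ generates a cone that is a closed subspace. Then (H3) holds. If $1$ were free, $-v$ and hence $v$ would lie in that subspace, so $(\alpha,v)\in K$ for some $\alpha$. Then $(1-\varepsilon u+\varepsilon\alpha,0)\in K$ for arbitrarily small $\varepsilon$, again contrary to maximality.

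*Example.* Let $X=Z=\ell_2$, with the natural cone in $Z$. Put $g(x)=(x_n/n)$ and $f(x)=-\sum c_nx_n$, where $0\leqq c\in\ell_2$, and let $x_0=0$. Both qualifications above fail, and so does Hurwicz's closedness condition, but (H2) holds. The marginal value of $v\geqq0$ is $\sum nc_nv_n$. It is finite for all such $v$ exactly when $(nc_n)\in\ell_2$, and that sequence is then the multiplier.

### V.2. Necessity of the hypotheses on the constraint space

THEOREM V.2. *Let $Z$ be a complete metrizable linear space and $P_z$ a closed normal cone. The following are equivalent.*

(i) *In every concave problem with real objective and constraint cone $P_z$, a maximal point satisfying* (R) *has a multiplier with $y^*=1$.*

(ii) *$Z$ is locally convex and $P_z-P_z$ has finite codimension.*

PROOF. Corollary V.1 shows that (ii) implies (i).

For the converse we use two linear problems on finitely supported sequences, each with $f(x)=\sum_{n\ge1}x_n$ and $x_0=0$. In both, $m(tv)=t\,m(v)$ for $t>0$. So $x_0$ is maximal and satisfies (R) as soon as $m(0)=0$ and $m<\infty$ everywhere.

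Suppose $P_z-P_z$ has infinite codimension. Choose $e_n\to0$ linearly independent modulo $P_z-P_z$. Let $X$ consist of all finitely supported sequences, and put $g(x)=\sum x_ne_n$. For each $v$, at most one $x$ satisfies $g(x)+v\in P_z$. Thus $m(0)=0$ and $m<\infty$. A multiplier with $y^*=1$ would satisfy $z^*(e_n)=-1$ for all $n$, which is impossible.

Now suppose $P_z-P_z$ has a finite-dimensional complement $F$, but $Z$ is not locally convex. For a neighborhood $N$ of $0$, put $C_N=\operatorname{conv}(P_z\cap N)$. By (F2), applied to the cone $P_z\times P_z\times F$, the convex set $C_N-C_N+N'$ is a neighborhood of $0$ whenever $N'$ is a convex neighborhood of $0$ in $F$. These sets cannot form a base. So some neighborhood $V$ of $0$ contains no $C_N$, and we may take $V$ as in the definition of normality.

Let $(N_n)$ be a decreasing base at $0$, and choose $z_n\in4^{-n}C_{N_n}\setminus V$. Let $X$ consist of the non-negative finitely supported sequences, and put
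$$g(x)=-\sum2^nx_nz_n .$$
Suppose $g(x)\geqq-v$ and $f(x)=s>0$. Then $2^nx_n\ge s$ for some $n$, so $0\leqq z_n\leqq v/s$. Hence $v/s\notin V$. This bounds $s$ for each $v$, and is impossible for $v=0$. Thus $m(0)=0$ and $m<\infty$.

A multiplier with $y^*=1$ would satisfy $z^*(z_n)\ge2^{-n}$. But $|z^*|\le1$ on $N_n$ for large $n$, so $|z^*(z_n)|\le4^{-n}$. Hence (i) fails. ∎

The closedness of the span in (H3) cannot be omitted either. Take $X=Z=\ell_2$, $P_z=\{0\}$, $g(x)=(x_n/n)$ and $f(x)=\sum x_n/n$. Condition (R) holds because $g$ is linear and injective. A continuous multiplier with $y^*=1$ would have to be the sequence $(-1,-1,\dots)$, which is not in $\ell_2$.

### V.3. Quasi-saddle-points: the differentiable case

**V.3.1.** Let $\mathscr X,Y,Z$ be Banach spaces, let the cones be closed, and let $f,g$ be defined also on a neighborhood of $x_0$. Concavity is not assumed.

A *quasi-multiplier* is a multiplier of the problem obtained by linearizing $f$ and $g$ at $x_0$. Explicitly,
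$$y^*\geqq0,\quad z^*\geqq0,\quad z^*[g(x_0)]=0,\quad [y^*f'(x_0)+z^*g'(x_0)](x-x_0)\le0\quad(x\in X).$$
When $X$ is a cone, these are the quasi-saddle-point relations of [10]. We assume one of the following.

(D1) $f,g$ are Fréchet differentiable at $x_0$, and $P_y,P_z$ are generating.

(D2) $f,g$ are strictly differentiable at $x_0$, $X$ is closed, and $h'(x_0)(X-x_0)-P$ spans $W$.

Strict differentiability means that the Lipschitz constant of $h-h'(x_0)$ on a ball about $x_0$ tends to $0$ with the radius. Continuous differentiability implies it.

THEOREM V.3. A. *In this setting, let $x_0$ be feasible, let $p\in Y$, and assume* (D1) *or* (D2).

B. *Then there is a quasi-multiplier with $y^*(p)>0$ if and only if $p$ is not locally free at $x_0$.*

PROOF. A quasi-multiplier satisfies $w^*[h(x)]\le o(\|x-x_0\|)$ on $X$. If $p$ is locally free, apply $w^*$ to (1) at $(x_j,t_j)$, divide by $t_j$, and let $j\to\infty$. This gives $y^*(p)\le\varepsilon w^*(u,v)$ for arbitrarily small $\varepsilon$, so $y^*(p)\le0$.

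Now suppose no quasi-multiplier has $y^*(p)>0$, and put $w=(p,0)$. On $\mathscr X\times W$, with the maximum norm, define
$$G=(X-x_0)\times(P-h(x_0)),\qquad \Psi(\xi,q)=h(x_0+\xi)-h(x_0)-q.$$
Put $R=\Psi'(0)$ and $r=\Psi-R$. Note that
$$h(x_0+\xi)\geqq\Psi(\xi,q)\qquad\text{for }(\xi,q)\in G.\tag{2}$$

The set $R(G)$ is the set $A$ of the linearized problem, which satisfies (H2) or (H3). By Lemma III.2, $w$ is accessible from the cone generated by $R(G)$. Hence there are $a_0\in W$ and, for each $k\ge1$, a vector $e^{(k)}$ in the cone generated by $G$ with $Re^{(k)}=w+a_0/k$.

Let $k(n)$, $n\ge1$, take every positive integer value infinitely often. Put $\varepsilon_n=1/k(n)$ and $e_n=e^{(k(n))}$. It remains to absorb all the nonlinear remainders into one direction.

*Case* (D1). Let $P_1$ be the intersection of $P$ with the closed unit ball. By (F1), $P_1-P_1$ is a neighborhood of $0$. Choose $0<t_n<1/n$ so small that $t_ne_n\in G$ and
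$$r(t_ne_n)=t_n\varepsilon_n2^{-n}(b_n-a_n)\quad\text{for some }a_n,b_n\in P_1 .$$
With $a=\sum_{n\ge1}2^{-n}a_n$, we obtain $\Psi(t_ne_n)\geqq t_n[w+\varepsilon_n(a_0-a)]$. By (2), $p$ is locally free, with $(u,v)=a-a_0$.

*Case* (D2). Here the cone may be too small to dominate the remainders, and we must land on the ray exactly. Let $G_1$ be the intersection of $G$ with the closed unit ball. By (F1) there is $\kappa>0$ such that, for every $\theta>0$,
$$\|w'\|\le\kappa\theta\quad\text{implies}\quad w'=R(a-b)\text{ for some }a,b\in\theta G_1.\tag{3}$$
Choose $0<t_n<1/(2n)$ so small that $2t_ne_n\in G$ and, on the ball of radius $t_n(\|e_n\|+1)$, the map $r$ has Lipschitz constant at most
$$\frac{\kappa\,\varepsilon_n}{2^{n+1}(\|e_n\|+1)}.$$

For a sequence $\alpha=(a_n,b_n)_{n\ge1}$ with entries in $G_1$, put
$$a=\sum_{n\ge1}2^{-n}a_n,\qquad c_n=a-2^{-n}(a_n-b_n),\qquad d_n=e_n+\varepsilon_nc_n,$$
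$$S_n(\alpha)=R(a_n-b_n),\qquad F_n(\alpha)=\frac{2^n\,r(t_nd_n)}{t_n\varepsilon_n}.$$
As in Lemma III.1, $c_n\in G_1$. Hence $\|d_n\|\le\|e_n\|+1$. Also $t_nd_n\in G$, since it is the midpoint of $2t_ne_n$ and $2t_n\varepsilon_nc_n$.

Let $\|\alpha\|$ be the supremum of the norms of the entries. Each $c_n$ is a convex series of entries of $\alpha$, so it is $1$-Lipschitz in $\alpha$. The choice of $t_n$ therefore gives
$$\|F_n(\alpha)\|\le\frac\kappa2,\qquad\|F_n(\alpha)-F_n(\alpha')\|\le\frac\kappa2\|\alpha-\alpha'\|.\tag{4}$$

We solve $S_n(\alpha)=F_n(\alpha)$ for all $n$ simultaneously. Starting from $\alpha^0=0$, construct $\alpha^i$ so that the entries of $\alpha^i-\alpha^{i-1}$ lie in $2^{-i}G_1$ and
$$S_n(\alpha^i)=F_n(\alpha^{i-1})\quad\text{for all }n.$$
The entries of each $\alpha^i$ then lie in $G_1$, which is convex and contains $0$. The first step is possible by (3) and (4). At the next step we need
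$$S_n(\alpha^{i+1}-\alpha^i)=F_n(\alpha^i)-F_n(\alpha^{i-1}).$$
The right side has norm at most $\kappa2^{-i-1}$ by (4), so (3) applies again.

The $\alpha^i$ converge uniformly to a sequence $\alpha$ with entries in $G_1$ and $S_n(\alpha)=F_n(\alpha)$ for all $n$. For this $\alpha$,
$$\frac{\Psi(t_nd_n)}{t_n}=Re_n+\varepsilon_nRa+\varepsilon_n2^{-n}[F_n(\alpha)-S_n(\alpha)]=w+\varepsilon_n(a_0+Ra).$$
For fixed $k$, the $d_n$ with $k(n)=k$ are bounded, and $t_n\to0$. By (2), $p$ is locally free, with $(u,v)=-(a_0+Ra)$. ∎

**V.3.2.** COROLLARY V.3. *Let $Y=\mathbb R$, and assume* (D1) *or* (D2). *Suppose that for each $v\in Z$ there are $M_v<\infty$ and $\delta_v>0$ such that*
$$x\in X,\quad\|x-x_0\|<\delta_v,\quad0<t<\delta_v,\quad g(x)\geqq-tv\qquad\text{imply}\qquad f(x)\le f(x_0)+M_vt.$$
*Then there is a quasi-multiplier with $y^*=1$.*

PROOF. If $1$ were locally free, (1) would give $1-\varepsilon u\le\varepsilon M_v$ for arbitrarily small $\varepsilon$. ∎

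Under (D1) or (D2), calmness along each separate ray thus replaces both the regularity and the weak\* closedness assumed in Hurwicz's Theorem V.3.3.2.

In (D2), a span of finite codimension would not suffice. Take $X=\mathbb R$, $f(x)=x$, $g(x)=(x^2,x^3)$, $P_z=\{0\}$ and $x_0=0$. A ray from the origin meets the curve $g$ in at most one nonzero point, so $1$ is not locally free. Yet no quasi-multiplier has $y^*=1$.

### V.4. Strictly positive multipliers

THEOREM V.4. A. *Let $Y,Z$ be Banach spaces. Suppose $Y$ has property* (C), *and $P_y$ is closed and admits a strictly positive functional.*

B. *For a concave problem satisfying one of* (H1)–(H3), *there is a multiplier with $y^*>0$ if and only if no $p\in P_y\setminus(-P_y)$ is free at $x_0$.*

C. *Under the hypotheses of Theorem* V.3, *there is a quasi-multiplier with $y^*>0$ if and only if no such $p$ is locally free at $x_0$.*

PROOF. The multipliers form a norm-closed cone in $Y^*\times Z^*$, and so do the quasi-multipliers. Apply Theorem IV.1 together with Theorem V.1 or Theorem V.3. ∎

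By Theorem IV.2, a Banach space $Y$ with a Markushevich basis satisfies B for all such cones $P_y$ and all such problems if and only if it has property (C).
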